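\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\Sim}{\operatorname{Sim}}
\newcommand{\SZKL}{\mathrm{SZK}_{\mathrm{L}}}
\newcommand{\SD}{\mathrm{SD}_{\mathrm{BP}}}
\newcommand{\BPP}{\mathrm{BPP}}
\allowdisplaybreaks

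\begin{document}
\title{The Complexity of Auditing Information Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An auditor sees the types of some of the retweets in a cascade and must decide which of two known Markov kernels, genuine or fake, generated them. We determine when this can be done efficiently on every network. For almost every pair of kernels, with any number of types, the answer depends only on two simplices: the convex hulls of the rows of the two-step transition matrices. If they are disjoint, a counting rule that ignores the hidden part of the graph has exponentially small error, and its risk is within a constant factor of the optimum. If they intersect, the two hypotheses can be made to carry any two distributions sampled in logarithmic space, by choosing only an unweighted graph and the observed edges. Deciding whether a network permits reliable auditing is then complete for the zero-knowledge class $\SZKL$. An efficient auditor whose risk vanishes whenever the optimal risk does would solve graph isomorphism and quadratic residuosity. For nearby hypotheses, under a standard cryptographic assumption, we give explicit networks on which the optimal error is exponentially small while every efficient test is barely better than a guess.
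\end{abstract}

\section{Introduction}

False stories and true ones move through a social network in different ways \cite{VRA}, and classifiers that see only the pattern of retweets can often tell them apart \cite{RSP}. This is attractive to a platform, since the pattern is available before any fact check is complete. To obtain a procedure with guarantees, Wei, Kang, Wang and Ying \cite{WKWY} modeled the retweets as a Markov chain of edge types, whose kernel depends on whether the story is genuine, and solved the resulting stopping problem.

Oren-Loberman, Azar and Huleihel \cite{OAH} asked whether diffusion alone reveals the truth of a story, and added two features of real data to this model. The chain runs along the paths of a graph, and the auditor sees only an arbitrary part of the cascade. They described the optimal rule through the posterior probability and a Bellman equation. Their implementation, however, truncates the paths and stops by a heuristic. Later guarantees, for several hypotheses \cite{TH} and for composite hypotheses \cite{Sethi}, concern traces in which each observation comes with its predecessor. This leaves the following question.

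\vspace{0.2cm}
\noindent\fbox{\parbox{0.97\textwidth}{\emph{For which pairs of kernels can an efficient auditor succeed on every network, and every pattern of missing data, on which an unrestricted auditor succeeds?}}}
\vspace{0.2cm}

We answer it for all pairs of positive kernels outside a proper algebraic set. Let $\calK_0$ and $\calK_1$ be the convex hulls of the rows of the \emph{squares} of the two kernels. When they are disjoint, counting types among suitably chosen observations works on every network (Theorem~\ref{thm:easy}). The kernels that \cite{OAH} estimated from Weibo data are of this kind. When the hulls intersect, the auditing problem is universal: every testing problem between two distributions sampled in logarithmic space embeds into it (Theorems~\ref{thm:univ} and~\ref{thm:near}). This determines its complexity exactly, and rules out even a rough efficient approximation of the optimal rule unless $\SZKL\subseteq\BPP$ (Theorem~\ref{thm:hard}). Both features introduced in \cite{OAH} are needed for this. On a tree, belief propagation computes the likelihood ratio, and without missing data the likelihood is an explicit product.

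The closest earlier hardness results let the reduction choose the models. Sahai and Vadhan \cite{SV} proved that comparing two distributions given by circuits is complete for statistical zero knowledge, and Dvir, Gutfreund, Rothblum and Vadhan \cite{DGRV} developed the logarithmic-space version. Bogdanov, Mossel and Vadhan \cite{BMV} showed that two Markov random fields with hidden nodes can be hard to tell apart, even when they are efficiently samplable. Feng, Liu and Yang \cite{FLY} proved that the distance between marginals of two spin systems is hard to approximate in relative error. In our setting the two kernels are fixed in advance, and both hypotheses share one unweighted graph. There are no logic gates, since each user copies from a single random followee through noise. Moreover, amplifying a hidden type until it can be read tends to expose the kernel, and hence the hypothesis.

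Our construction has three parts. First, a bounded number of hidden users make the average observation the same under both hypotheses with constant probability. Second, paths of different lengths apply a polynomial to the kernel. By the Chinese remainder theorem, this can make a subnetwork visible under one hypothesis and invisible under the other. Third, the bias of a parity of retweets is a product of affine functions of hidden types, and ratios of such products express any function of boundedly many types.

Several tools are borrowed. The martingale test between separated convex sets is standard; see \cite{BHLP}. Hiding a shift under much larger noise is common in lattice cryptography \cite{GG}, and sums of input-dependent noise underlie additive randomized encodings \cite{HIKR}. Reductions in total variation that work for a large class of fixed pairs of distributions were given for submatrix detection in \cite{BBH}. We also use the randomized encodings of \cite{IK,AIK}.

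\paragraph{Notation.}
We write $[q]=\{1,\dots,q\}$. Vectors are rows, $e_z$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean norm. The real and integer vectors with coordinate sum zero form $\mathbb R^q_0$ and $\mathbb Z^q_0$. Interiors are taken in the hyperplane of vectors with sum one. Total variation distance is denoted by $\TV$. Unless stated otherwise, constants, including degrees of polynomials, depend only on the model parameters. Complexity classes are classes of promise problems.

\section{Problem Formulation}

\paragraph{Underlying graph.}
The network is a finite simple directed acyclic graph in which every user is reachable from a source $s$. If $(u,v)$ is an edge, then $v$ is a \emph{follower} of $u$ and $u$ is a \emph{followee} of $v$. Let $N(v)$ be the number of directed paths from $s$ to $v$, with $N(s)=1$.

\paragraph{Edge types.}
There are $q\ge2$ types. Hypothesis $\calH_i$, where $i=0$ means genuine and $i=1$ means fake, specifies a $q\times q$ transition matrix $\alpha_i$ and an initial law $\eta_i$. These parameters are fixed and known. Their entries are positive rationals, the smallest of which is denoted by $a$. Define
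\[
\beta_i\triangleq\alpha_i^2,\qquad \calK_i\triangleq\operatorname{conv}\{e_z\beta_i:z\in[q]\}.
\]

\paragraph{Probabilistic information flow.}
Independently, each user $v\ne s$ receives the story from one followee $u$, chosen with probability $N(u)/N(v)$. The chosen edges form a tree, and the route to each user is uniform among all paths from $s$, which is the prior used in \cite{OAH}. Let $\s X_v$ be the type of the chosen edge into $v$. Given the tree, the types along each route form a Markov chain with initial law $\eta_i$ and kernel $\alpha_i$. Different branches evolve independently after they split, as in \cite{TH}. Thus, given the types of the users preceding $v$ in a topological order,
\begin{equation}\label{eq:model}
\s X_v\sim\sum_{u:\,u\to v}\frac{N(u)}{N(v)}\,e_{\s X_u}\alpha_i ,
\end{equation}
with the convention $e_{\s X_s}\alpha_i^k\triangleq\eta_i\alpha_i^{k-1}$.

\paragraph{Observations and learning problem.}
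An \emph{instance} $\calI$ consists of a graph and a list of distinct observed edges $(u_\ell,v_\ell)$, $\ell\in[n]$. Its size is denoted by $|\calI|$. An observed retweet shows from whom the story was received, so we require $u_\ell$ to be the only followee of $v_\ell$. To separate the role of the kernels from that of the initial laws, we also require that $u_\ell$ is neither $s$ nor a follower of $s$.

The auditor knows $\calI$ and sees the types $\s Z_\ell\triangleq\s X_{v_\ell}$ one at a time. It stops at a time $\s T\le n$ and announces $\delta\in\{0,1\}$. Absorbing the prior into the costs, the risk of \cite{OAH} is
\[
\s R\triangleq c_{\s I}\,\P_0(\delta=1)+c_{\s{II}}\,\P_1(\delta=0)+c\,\E_1[\s T].
\]
Here $c_{\s I},c_{\s{II}}>0$ are fixed, and the delay cost $c\in(0,1)$ is part of the input, written in binary. Let $\s R^\star$ be the optimal risk. The smallest sum of the two error probabilities is
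\[
\err(\calI)\triangleq1-\TV\big(\P_0(\s Z\in\cdot),\P_1(\s Z\in\cdot)\big),\qquad \s Z=(\s Z_1,\dots,\s Z_n).
\]
An auditor is \emph{efficient} if it runs in randomized polynomial time.

\section{Main Results}

\subsection{Separated kernels}

\begin{theorem}[Counting suffices]\label{thm:easy}
Suppose that $\calK_0\cap\calK_1=\emptyset$ and that no row of $\alpha_0$ is a row of $\alpha_1$. There are $\gamma>0$ and tests $\delta_\ell$, which use only the endpoints and types of the first $\ell$ observed edges and take $O(\ell\log\ell)$ operations, such that on every instance with $n\ge\ell$,
\[
\P_i(\delta_\ell\ne i)\le e^{-\gamma\ell},\qquad i=0,1 .
\]
Let $\ell_c=\lceil\gamma^{-1}\log(1/c)\rceil$. As $c\to0$, both the risk of $\delta_{\ell_c}$ and $\s R^\star$ are $\Theta(c\log(1/c))$, uniformly over instances with $n\ge\ell_c$.
\end{theorem}

The proof applies conditionally on the tree, so it does not depend on the prior over routes. It also covers observations next to the source, provided that the assumptions still hold after $\eta_i$ is added to the rows of $\alpha_i$ and $\eta_i\alpha_i$ to the rows of $\beta_i$.

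\subsection{Overlapping kernels}

The converse requires us to exclude finitely many algebraic coincidences. Let $x^0,x^1:[q]^2\to[q]$ be the two coordinate projections. When $\beta_0$ and $\beta_1$ are invertible and $\nu$ has coordinate sum one, put
\[
w_{(z,z')}(\nu)\triangleq(\nu\beta_0^{-1})_z\,(\nu\beta_1^{-1})_{z'} .
\]
These weights satisfy $\sum_{p\in[q]^2}w_p(\nu)\,e_{x^i(p)}\beta_i=\nu$ for both values of $i$.

\begin{definition}\label{def:generic}
The pair $(\alpha_0,\alpha_1)$ is \emph{generic} if the following hold.
\begin{enumerate}[label=\textup{(G\arabic*)},itemsep=0pt]
\item Any $q$ of the $2q$ rows of $\beta_0$ and $\beta_1$ are linearly independent.
\item No row of $\alpha_0$ is a row of $\alpha_1$, and no column of $\beta_0$ or $\beta_1$ has a repeated entry.
\item The only common eigenvalue of $\alpha_0$ and $\alpha_1$ is $1$.
\item For all maps $x,x':[q]^2\to[q]$ with $(x,x')\ne(x^0,x^1)$, the polynomial map
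\begin{equation}\label{eq:rigid}
\nu\mapsto\sum_{p\in[q]^2}w_p(\nu)\big(e_{x(p)}\beta_0-e_{x'(p)}\beta_1\big)
\end{equation}
does not vanish identically on the vectors with sum one.
\end{enumerate}
\end{definition}

By Lemma~\ref{lem:generic} below, these conditions hold on an open dense set of full measure. A \emph{local sampler} is a map $F:\{0,1\}^m\to\{0,1\}^m$, $m\ge4$, each of whose output bits depends on at most four input bits. With $\s U$ uniform on $\{0,1\}^m$, let $\err(F_0,F_1)\triangleq1-\TV(F_0(\s U),F_1(\s U))$. We can now state the main result.

\begin{theorem}[Universality]\label{thm:univ}
Let $(\alpha_0,\alpha_1)$ be generic with $\calK_0\cap\calK_1\ne\emptyset$. There is $\omega>0$ such that, for every $\epsilon>0$, a polynomial-time algorithm turns any two local samplers $F_0,F_1$ on $m$ bits into an instance $\calI$, with $n\ge m$, that has the following properties.
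\begin{enumerate}[label=\textup{(\roman*)}]
\item There are events $E_0,E_1$ and a map $\Dec$ from observations to $\{0,1\}^m\cup\{\calH_0,\calH_1\}$ such that the following holds under $\calH_i$. Given $E_i$, the law of $\Dec(\s Z)$ is within total variation $2^{-m}$ of that of $F_i(\s U)$. Off $E_i$, $\Dec(\s Z)=\calH_i$ with conditional probability at least $1-2^{-m}$.
\item There is a randomized map $\Sim$, which can be run in polynomial time up to total variation error $2^{-m}$, such that for $i=0,1$ and every function $\varphi$ with values in $[0,1]$,
\[
\E_i\,\varphi(\s Z)\ \ge\ \omega\,\E\,\varphi\big(\Sim(F_i(\s U))\big)-\epsilon .
\]
\end{enumerate}
Neither map depends on $i$. In particular,
\begin{equation}\label{eq:sandwich}
\omega\,\err(F_0,F_1)-2\epsilon\ \le\ \err(\calI)\ \le\ \err(F_0,F_1)+2^{1-m}.
\end{equation}
\end{theorem}

In words, the cascade always reveals either the hypothesis or a sample from $F_i$, and with probability about $\omega$ it reveals the sample and nothing else. The constant $\omega$ produced by our proof can be very small. For nearby hypotheses this loss disappears.

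\begin{theorem}[Nearby hypotheses]\label{thm:near}
Let $\alpha$ be a positive invertible kernel and $\eta$ a positive law such that $\eta,\eta\alpha,\dots,\eta\alpha^{q-1}$ are linearly independent. For every $\epsilon>0$ there is a neighborhood of $(\alpha,\eta)$ with the following property. If it contains $(\alpha_0,\eta_0)$ and $(\alpha_1,\eta_1)$, and $(\alpha_0,\alpha_1)$ is generic, then the conclusion of Theorem~\ref{thm:univ} holds for this $\epsilon$ with $\omega=1$.
\end{theorem}

\subsection{Computational consequences}

In the problem $\SD$ one is given two samplers, each output bit of which is computed by a branching program from uniform input bits. One must decide whether the distance between their output laws is at least $2/3$ or at most $1/3$. This problem is complete for $\SZKL$, the class of problems with statistical zero-knowledge proofs whose verifier and simulator use logarithmic space. The class contains graph isomorphism and quadratic residuosity \cite{DGRV}; see also \cite{AGMTW}.

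\begin{theorem}[Complexity of auditing]\label{thm:hard}
Let $(\alpha_0,\alpha_1)$ and $\omega$ be as in Theorem~\ref{thm:univ}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Deciding whether $\err(\calI)\le\omega/8$ or $\err(\calI)\ge\omega/2$ is equivalent to $\SD$ under polynomial-time many-one reductions.
\item There are $\epsilon_0,\gamma_0>0$ such that, unless $\SZKL\subseteq\BPP$, every efficient auditor has risk at least $\epsilon_0$ on inputs $(\calI,c)$ with $|\calI|$ arbitrarily large and $\s R^\star\le2^{-|\calI|^{\gamma_0}}$.
\item Suppose that some pseudorandom generator, secure against polynomial-size circuits, is computable in logarithmic space. For every $\epsilon>0$ there are instances $\calI_k$, constructible in time polynomial in $k$, with $\err(\calI_k)\le2^{2-k}$, on which every family of polynomial-size circuits has error sum at least $\omega-2\epsilon-o(1)$. In the setting of Theorem~\ref{thm:near}, the bound is $1-2\epsilon-o(1)$.
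\end{enumerate}
\end{theorem}

The circuits in part (c) may depend arbitrarily on the network. Hence unlimited offline training on that network does not help a classifier of polynomial size. Together, the theorems answer the question in the introduction.

\begin{corollary}[Dichotomy]\label{cor}
For a generic pair, statements \textup{(1)} and \textup{(2)} below are equivalent and imply \textup{(3)}. If $\SZKL\not\subseteq\BPP$, all three are equivalent.
\begin{enumerate}[label=\textup{(\arabic*)},itemsep=0pt]
\item $\calK_0\cap\calK_1=\emptyset$.
\item $\err(\calI)\to0$ along every sequence of instances with $n\to\infty$.
\item Some efficient auditor has $\s R\to0$ along every sequence of inputs with $\s R^\star\to0$.
\end{enumerate}
\end{corollary}

Perfect distinguishability in the limit, statement (2), is asserted without conditions in \cite[Section~2]{OAH}. The corollary gives the condition under which it holds.

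\section{Examples}

Consider the Weibo kernels in \cite[Table~1]{OAH}, and the type labeled $1$ there. For real news, its two-step probabilities from the four starting types are about $0.098$, $0.033$, $0.134$ and $0.114$. For false news, they are all at most $0.013$. The hulls are therefore disjoint, and the kernels have no common row, so Theorem~\ref{thm:easy} applies.

For an example on the other side, take
\[
\alpha_0=\begin{pmatrix}0.9&0.1\\0.2&0.8\end{pmatrix},\qquad
\alpha_1=\begin{pmatrix}0.7&0.3\\0.4&0.6\end{pmatrix}.
\]
In terms of the second coordinate, $\calK_0=[0.17,0.66]$ and $\calK_1=[0.39,0.48]$. Conditions (G1)--(G3) are immediate. The four functions $w_p$ span the quadratic polynomials in one variable, so up to scaling they satisfy exactly one linear relation. Its coefficients are $-0.22,-0.31,0.27,0.18$. They are distinct, and no scalar other than $1$ maps this set into itself, which gives (G4). Auditing is thus hard for these two chains, although their stationary laws differ.

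\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:easy}}

By separation, there is $\psi\in\mathbb Q^q$ with $\langle\rho,\psi\rangle\le-1$ on $\calK_0$ and $\langle\rho,\psi\rangle\ge1$ on $\calK_1$. Since the kernels have no common row, there are also an integer $k$ and a rule that, given $k$ independent samples from any row of $\alpha_i$, outputs $i$ with probability at least $3/4$. Group the first $\ell$ observed edges by their tails. We bound the errors conditionally on the tree.

Suppose first that at least $\ell/2$ edges lie in groups of size at least $k$. From these groups form $J\ge\ell/(4k)$ disjoint blocks of $k$ siblings. Apply the rule to each block and take a majority vote. Expose the types in a breadth-first order in which each block is consecutive. Given the past, a block consists of independent samples from a row of $\alpha_i$. By the Azuma--Hoeffding inequality, the error is at most $e^{-J/8}$.

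Otherwise there are at least $\ell/(2k)$ groups. Choose one edge from each. These edges have distinct tails and distinct heads, so they form disjoint directed paths. Keeping alternate edges leaves $J\ge\ell/(4k)$ edges $(u,v)$ with no shared endpoint. Decide $\calH_1$ if $\sum\psi_{\s X_v}>0$, where the sum runs over these edges. Expose the types in a depth-first order in which each such $v$ comes immediately after its $u$. Given everything before $u$, the law of $\s X_v$ is a row of $\beta_i$. The same inequality bounds the error by $\exp(-J/(2\|\psi\|_\infty^2))$. Both orders are used only in the analysis, so the test does not need the tree.

This proves the error bound, and shows that $\delta_{\ell_c}$ has risk $O(c\log(1/c))$. For the lower bound, \eqref{eq:model} shows that every value of $(\s Z_1,\dots,\s Z_\ell)$ has probability at least $a^\ell$. Hence $\P_0(A)\ge a^\ell\P_1(A)$ for every event $A$ determined by time $\ell$. Take $\ell=\lfloor\log(1/c)/(2\log(1/a))\rfloor$. One of the events $\{\s T>\ell\}$, $\{\delta=0\}$ and $\{\s T\le\ell,\delta=1\}$ has $\P_1$-probability at least $1/3$. On every instance, therefore,
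\begin{equation}\label{eq:lower}
\s R^\star\ge\tfrac13\min\{c\ell,\ c_{\s{II}},\ c_{\s I}\sqrt c\}=\Omega(c\log(1/c)).
\end{equation}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:generic}
The nongeneric pairs lie in the zero set of a nonzero polynomial on pairs of matrices with unit row sums. If a generic pair has $\calK_0\cap\calK_1\ne\emptyset$, then the interiors of $\calK_0$ and $\calK_1$ intersect.
\end{lemma}

\begin{proof}
After clearing denominators, each of the finitely many possible failures is an algebraic condition. It suffices to show that none holds identically. This is clear for (G1)--(G3), because squaring is a local diffeomorphism at the identity matrix.

For (G4), substitute $u=\nu\beta_0^{-1}$ and $R=\beta_0\beta_1^{-1}$. Suppose that \eqref{eq:rigid} vanishes for all pairs of kernels. Then
\[
\sum_{z,z'}u_z(uR)_{z'}\big(e_{x(z,z')}R-e_{x'(z,z')}\big)=0
\]
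for all $u$ with sum one and all $R$ with unit row sums. Take $u=e_z$, and let row $z$ of $R$ be $e_{z'}$. This gives $e_{x(z,z')}R=e_{x'(z,z')}$. The other rows of $R$ are arbitrary, so $x(z,z')=z$ and then $x'(z,z')=z'$.

For the second claim, both hulls are full-dimensional by (G1). If their interiors are disjoint, some nonzero linear functional is nonpositive on $\calK_0$ and nonnegative on $\calK_1$. A common point is then a convex combination of rows of $\beta_0$ in the kernel of this functional, and also of rows of $\beta_1$ in that kernel. So the rows in the kernel are dependent. By (G1), there are fewer than $q$ of them and they are independent, a contradiction.
\end{proof}

We will compare product measures by the following consequence of Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$. If all entries of the probability vectors $p_j$ are at least $a'$, then
\begin{equation}\label{eq:product}
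\TV\Big(\bigotimes_jp_j,\bigotimes_jp_j'\Big)^2\le\frac1{2a'}\sum_j\|p_j-p_j'\|^2 .
\end{equation}
The next lemma builds, from positive weights, noise that looks Gaussian at any prescribed resolution.

\begin{lemma}[Mask]\label{lem:mask}
For every integer $t\ge4$ and every $r\in(0,1)$, there are explicit positive rational weights $\mu_k$ with sum $W\in[t^5,2t^5]$, whose number and common denominator are $(t/r)^{O(1)}$, such that the following holds. Let $\xi_k$ be i.i.d.\ bounded centered vectors in a Euclidean space, with nonsingular covariance $\Sigma$, and let $\s M=\sum_k\mu_k\xi_k$. For every $\gamma\in[1/2,2]$ and every vector $h$, one can couple $\s M$ with $\s G\sim\calN(0,\Sigma)$ so that
\[
\P\big(\|\gamma\s M+h-\s G\|>r\big)\le C\big(t^{-1}+|\gamma-1|+\|h\|\big).
\]
The constant $C$ depends only on the dimension and on upper bounds for $\|\xi_1\|$ and $\|\Sigma^{-1}\|$.
\end{lemma}

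\begin{proof}
Let $t_l=2^lt$, $\sigma_0=1$ and $\sigma_{l+1}=\sigma_lt_l^{-3}$. Let $l_*$ be the first index with $\sigma_{l_*+1}\le r$. For each $l=0,\dots,l_*$, take $t_l^{10}$ weights equal to $\sigma_lt_l^{-5}$. The total weight of level $l$ is $\sigma_lt_l^5$, and this falls by a factor of at least two at each level. Hence $t^5\le W\le2t^5$. Since $r<\sigma_{l_*}\le2^{-l_*}$, we have $t_{l_*}\le t/r$, which gives the bounds on the number of weights and on their common denominator $t_{l_*}^5/\sigma_{l_*}$.

Write $\s M=\sum_l\sigma_l\s M_l$, where $\s M_l$ is a normalized sum of $t_l^{10}$ terms. Zhai's theorem \cite{Zhai} states that the normalized sum of $K$ i.i.d.\ centered vectors in $\mathbb R^D$, each of norm at most $B$, is within $2$-Wasserstein distance $5\sqrt D\,B(1+\log K)/\sqrt K$ of the Gaussian with the same covariance. So, independently over $l$, we can couple $\s M_l$ with $\s G_l\sim\calN(0,\Sigma)$ such that $\E\|\s M_l-\s G_l\|=O(t_l^{-4})$.

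First replace $\s M_{l_*}$ by $\s G_{l_*}$. By Markov's inequality, this moves $\gamma\s M$ by more than $\sigma_{l_*+1}$ with probability $O(1/t_{l_*})$. Next replace $\s M_l$ by $\s G_l$ for $l=l_*-1,\dots,0$, in this order. At step $l$ the sum contains the independent Gaussian term $\sigma_{l+1}\s G_{l+1}$. Its law therefore changes in total variation by
\[
O\big(\sigma_l\,\E\|\s M_l-\s G_l\|/\sigma_{l+1}\big)=O(1/t_l).
\]
These errors add up to $O(1/t)$. After all replacements, $\gamma\s M+h$ has become Gaussian with mean $h$ and covariance $\gamma^2(1+O(t^{-6}))\Sigma$. This law is within total variation $O(t^{-1}+|\gamma-1|+\|h\|)$ of $\calN(0,\Sigma)$.
\end{proof}

\begin{lemma}[Dither]\label{lem:dither}
Let $\s D=\sum_{k=1}^K(e_{\s Y_k}-e_{\s Y_k'})$, where all the variables are independent with a fixed positive law $\nu$. Then $\TV(\s D,\s D+h)=O(\|h\|_1/\sqrt K)$ for all $h\in\mathbb Z_0^q$.
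\end{lemma}

\begin{proof}
By the triangle inequality it suffices to take $h=e_z-e_{z'}$. Condition on the $\s Y_k'$, on the set of indices with $\s Y_k\in\{z,z'\}$, and on the other $\s Y_k$. If this set has size $\s K$, the number of its variables equal to $z$ is binomial with $\s K$ trials. By unimodality, its distance from its shift by one equals its largest atom, which is $O((\s K+1)^{-1/2})$. The expectation of this bound is $O(K^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}

By Lemma~\ref{lem:generic}, (G2) and (G4), we can fix a rational $\nu$ in the interiors of both hulls such that
\begin{itemize}[itemsep=0pt]
\item the coordinates of $\nu$ are distinct;
\item $(\nu\beta_i)_z\ne\beta_i(z',z)$ for all $i,z,z'$;
\item the expression in \eqref{eq:rigid} is nonzero whenever $(x,x')\ne(x^0,x^1)$.
\end{itemize}
The vectors $\nu\beta_i^{-1}$ are positive probability vectors. Relabel the types so that $\nu_1$ is the smallest coordinate of $\nu$.

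\subsubsection{Wiring}

Given existing users $u$ and rational weights $\theta_{u,k}\ge0$, $k\ge2$, with sum one, we \emph{attach} a new user $v$ as follows. Choose $Q$ so that all the numbers $Q\theta_{u,k}/N(u)$ are integers. Join $u$ to $v$ by that many paths with $k$ edges, whose inner vertices are new and are never used again. Then $N(v)=Q$. By \eqref{eq:model}, given the types of all older users,
\begin{equation}\label{eq:attach}
\s X_v\sim\sum_{u,k}\theta_{u,k}\,e_{\s X_u}\alpha_i^k\qquad\text{under }\calH_i .
\end{equation}
Users will be attached in three rounds. In each round all weights have a common denominator of polynomial size. One polynomial value of $Q$ therefore serves each round, and the graph has polynomial size.

We begin with $q$ followers of the source, called \emph{keys}, which have no other followee. The keys are \emph{set} if key $z$ has type $z$ for every $z$. For each $i$ we build a collection of hidden users, called \emph{machine $i$}, using paths with $k=2$. The laws stated for its users hold under $\calH_i$ when the keys are set.

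In the first round, a user of machine $i$ with weight vector $\nu'\beta_i^{-1}$ on the keys has law $\nu'$. This is possible for every rational law $\nu'$ near $\nu$. We call the user \emph{plain} if $\nu'=\nu$.

In the second round, let $\theta_u\ge0$ be coefficients on users of the first round, with a small sum. A \emph{responsive} user has weight $\theta_u$ on each $u$ and weight vector $\nu\beta_i^{-1}-(\sum_u\theta_u)\nu$ on the keys. Its conditional law is
\begin{equation}\label{eq:responsive}
\nu+\sum_u\theta_u(e_{\s X_u}-\nu)\beta_i .
\end{equation}

\subsubsection{The hidden machines}

\begin{proposition}\label{prop:machine}
One can build the two machines in polynomial time, together with integer combinations
\[
\s S^{(i)}_j=\sum_{v\in\calV}C^{(i)}_{jv}\,e_{\s X_v},\qquad j\in[J],\quad i=0,1,
\]
where $\calV$ is the set of users of both machines, $|C^{(i)}_{jv}|\le2$ and $\sum_vC^{(i)}_{jv}=0$. There are maps $\Dec'$ and $\Sim'$, not depending on $i$, such that under $\calH_i$, given that the keys are set:
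\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item some function $\s U$ of the hidden types is uniform on $\{0,1\}^m$, and $\Dec'(\s S^{(i)})=F_i(\s U)$ with probability at least $1-2^{-m-1}$;
\item $\TV\big(\s S^{(i)},\Sim'(F_i(\s U))\big)\le\epsilon/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
We describe machine $i$. Let $t$ be a large integer and put $\kappa=t^{-7}$. The parameters $t,d,b,b',L,n'$ and $K$ below are the same for both machines.

\emph{Fair bits.}
For a large constant $k_0$, choose sets $\mathcal A,\mathcal A'\subseteq[q]^{k_0}$ whose probabilities $p,p'$ under $\nu^{\otimes k_0}$ are within $(\max_z\nu_z)^{k_0}$ of $1-\nu_1/2$ and $1/2-\nu_1/2$, respectively. Then $(1/2-p')/(p-p')$ is close to $\nu_1$. It is therefore the first coordinate of a rational law $\nu'$ near $\nu$. Take $k_0$ plain users and one user with law $\nu'$. Evaluate the indicator of $\mathcal A$ on the plain types if the last user has type $1$, and the indicator of $\mathcal A'$ otherwise. The result is an exactly fair bit. Using $m$ disjoint copies defines $\s U$. We call the users involved \emph{inputs}.

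\emph{Parities.}
Let $b=1-2\nu_1>0$. Since $\nu_1$ is the unique smallest coordinate, there is $b'\in(0,b)$ with
\begin{equation}\label{eq:gap}
|1-2\nu(\calJ)|\le b'\qquad\text{for all }\calJ\subseteq[q-1]\text{ other than }\emptyset\text{ and }\{1\}.
\end{equation}
Define $g(z)=2\big(\beta_i(z,1)-(\nu\beta_i)_1\big)/b$. This function has mean zero under $\nu$ and takes $q$ distinct nonzero rational values. For a responsive user $v$, \eqref{eq:responsive} shows that the conditional mean of $(-1)^{\mathbf 1\{\s X_v=1\}}$ is
\begin{equation}\label{eq:factor}
b\Big(1-\sum_u\theta_ug(\s X_u)\Big).
\end{equation}
We say that $v$ \emph{realizes} the factor in parentheses.

\emph{An output bit as a ratio of products.}
Fix one output bit $f$ of $F_i(\s U)$, and regard it as a function of $4(k_0+1)$ input types. By the Vandermonde determinant, $g,g^2,\dots,g^q$ span all functions on $[q]$. Hence $f$ is a sum of terms
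\[
A\,g(\s X_{u_1})\cdots g(\s X_{u_k}),\qquad 1\le k\le d\triangleq4(k_0+1)q,
\]
where the $u_l$ may repeat. The number of terms is bounded, and the coefficients $A\ne0$ come from a fixed finite set of rationals.

For such a term, put $\theta_1=|A|\kappa^{d-k+1}/(k-1)!$ and $\theta_2=\dots=\theta_k=\kappa$, and let $y_l=\theta_lg(\s X_{u_l})$. Integrating the $k$th derivative of $-\log(1-y)$ gives
\begin{align*}
\sum_{\calJ\subseteq[k]}(-1)^{k-|\calJ|+1}\log\Big(1-\sum_{l\in\calJ}y_l\Big)
&=(k-1)!\,y_1\cdots y_k\int_{[0,1]^k}\Big(1-\sum_lx_ly_l\Big)^{-k}dx\\
&=\kappa^d|A|\,g(\s X_{u_1})\cdots g(\s X_{u_k})+O(\kappa^{d+1}).
\end{align*}
Place the factor $1-\sum_{l\in\calJ}y_l$ in a plus list or a minus list, according to the sign of $(-1)^{k-|\calJ|+1}A$. Do this for all terms, and let $\Phi^\pm$ be the products of the two lists. The lists have bounded length, and for all input types,
\begin{equation}\label{eq:ratio}
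\Phi^-=1+O(\kappa),\qquad \Phi^+=\Phi^-(1+\kappa^df)+O(\kappa^{d+1}).
\end{equation}

The product $\Phi^-$ carries unwanted information on the inputs, which we hide with a common random factor. Let $\varsigma^2=\sum_z\nu_zg(z)^2$. Take the weights of Lemma~\ref{lem:mask} with parameters $t$ and $r=\kappa^{d+1}$. With new plain users $u_k'$, set $\s M=\sum_k\mu_kg(\s X_{u_k'})/\varsigma$. The coefficients $t^{-7}\lceil t/\varsigma\rceil\mu_k$ on the users $u'_k$ have sum $O(1/t)$. They realize the factor
\[
1-t^{-6}\gamma_1\s M=1+O(1/t),\qquad\text{where }\gamma_1=\varsigma\lceil t/\varsigma\rceil/t=1+O(1/t).
\]

\emph{Packets.}
Let $L$ be the least even integer with $(b'/b)^L\le\kappa^{d+1}$, and put
\[
n'=\lceil t^2b^{-2L}\kappa^{-2d}\rceil,\qquad K=(tn'L)^2 .
\]
Since $L=\Theta(\log t)$, both numbers are polynomial in $t$. A plus packet consists of $L$ new users: one realizing each factor of the plus list, one realizing $1-t^{-6}\gamma_1\s M$, and plain users for the rest. Minus packets are defined in the same way. Take $n'$ packets of each sign. With each packet associate the combination
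\[
\s S=\sum_{v\in\text{packet}}\pm e_{\s X_v}+2\s D .
\]
Here half of the signs are positive, and $\s D$ is the dither of Lemma~\ref{lem:dither}, built from $2K$ new plain users. Repeat the construction for every output bit, sharing only the inputs. This gives $J=2mn'$ combinations of the required form.

Condition on the inputs and on the users $u_k'$. The packets are now independent. The residue $\rho=\s S\bmod2$ of a packet has even weight, so it is determined by its first $q-1$ coordinates. By \eqref{eq:factor}, the mean of $(-1)^{\rho_1}$ is
\[
\phi^\pm=b^L(1-t^{-6}\gamma_1\s M)\,\Phi^\pm .
\]
All but boundedly many users of a packet are plain. By \eqref{eq:gap}, every other nontrivial Fourier coefficient of the law of $\rho$ is therefore $O(b'^L)=O(b^L\kappa^{d+1})$. Fourier inversion gives
\begin{equation}\label{eq:residue}
\P(\rho)=\Pi_{\phi^\pm}(\rho)+O(b^L\kappa^{d+1}),\qquad
\Pi_\phi(\rho)\triangleq2^{1-q}\big(1+\phi\,(-1)^{\rho_1}\big).
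\end{equation}

\emph{Decoding.}
By \eqref{eq:ratio}, $\phi^+-\phi^-=b^L\kappa^d(f+O(1/t))$. Estimate $\phi^\pm$ by averaging $(-1)^{\rho_1}$ over the packets of each sign, and compare the difference with $b^L\kappa^d/2$. By Hoeffding's inequality, both estimates are accurate to $b^L\kappa^d/8$ except with probability $4e^{-t^2/128}$. This defines $\Dec'$, which fails with probability at most $4me^{-t^2/128}$.

\emph{Simulation.}
For each bit $f$ of its argument, $\Sim'$ draws $\s G\sim\calN(0,1)$ and computes
\[
\bar\phi^-=b^L(1-t^{-6}\s G),\qquad\bar\phi^+=\bar\phi^-(1+\kappa^df),
\]
truncating both values to $[-1,1]$. It draws $n'$ residues from each law $\Pi_{\bar\phi^\pm}$. For each residue $\rho$ it outputs $\hat\rho+2\s D$, where $\hat\rho\in\mathbb Z_0^q$ is a fixed representative of $\rho$ and $\s D$ is a fresh dither. None of this depends on $i$.

To compare with the machine, condition on the inputs only. We have
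\[
\phi^-=b^L\big(1-t^{-6}(\gamma\s M+h)\big),\qquad\gamma=\gamma_1\Phi^-,\quad h=t^6(1-\Phi^-).
\]
Both $|\gamma-1|$ and $|h|$ are $O(1/t)$. By Lemma~\ref{lem:mask} and \eqref{eq:ratio}, there is a coupling in which $|\phi^\pm-\bar\phi^\pm|=O(b^L\kappa^{d+1})$ except with probability $O(1/t)$. On this event, \eqref{eq:product} and \eqref{eq:residue} bound the distance between the true and simulated laws of the $2n'$ residues by
\[
O\big(\sqrt{n'}\,b^L\kappa^{d+1}\big)=O(t\kappa)=O(1/t).
\]
Finally, $\sum\pm e_{\s X_v}-\hat\rho$ belongs to $2\mathbb Z_0^q$ and has norm $O(L)$. By Lemma~\ref{lem:dither}, replacing each signed sum by $\hat\rho$ costs $O(n'L/\sqrt K)=O(1/t)$ in total.

Given the inputs, the constructions for different output bits are independent. The total error is thus $O(m/t)$. Taking $t$ to be a sufficiently large multiple of $m$, depending on $\epsilon$, proves (a) and (b).
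\end{proof}

It remains to show the auditor $\s S^{(i)}$ under $\calH_i$, and almost nothing else.

\subsubsection{Switching between the machines}

The space $\mathbb R_0^q$ is invariant under both kernels. Let $\chi_i$ be the characteristic polynomial of $\alpha_i$ on this space. It is rational and has degree $q-1$. The eigenvalue $1$ of a positive kernel is simple, so (G3) makes $\chi_0$ and $\chi_1$ coprime. By (G1), neither vanishes at zero. The Chinese remainder theorem then gives rational polynomials $P_i(x)=\sum_{k=3}^{2q}P_{i,k}x^k$ with $P_i\equiv1$ modulo $\chi_i$ and $P_i\equiv0$ modulo $\chi_{1-i}$. By the Cayley--Hamilton theorem,
\begin{equation}\label{eq:crt}
hP_i(\alpha_i)=h,\qquad hP_i(\alpha_{1-i})=0\qquad\text{for all }h\in\mathbb R_0^q .
\end{equation}
From now on, exponents $k$ range over $\{3,\dots,2q\}$. Put
\[
\Delta_j(v,k)=C^{(0)}_{jv}P_{0,k}+C^{(1)}_{jv}P_{1,k}\qquad(j\in[J]),
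\]
and set $\Delta_0=0$ and $\s S_0^{(i)}=0$. These numbers are bounded in absolute value by a constant integer $\Gamma$. They satisfy $\sum_{v,k}\Delta_j(v,k)=0$. By \eqref{eq:crt}, whatever the types are,
\begin{equation}\label{eq:switch}
\sum_{v\in\calV,\,k}\Delta_j(v,k)\,e_{\s X_v}\alpha_i^k=\s S_j^{(i)} .
\end{equation}

\subsubsection{A common average}

We add $q^2$ hidden users called \emph{anchors}, indexed by $p\in[q]^2$. Write $x:[q]^2\to[q]$ for their types and $y:[q]\to[q]$ for the types of the keys. Let $E_i$ be the event that $x=x^i$ and $y=\mathrm{id}$.

First we choose weights that detect whether the keys are set. For $(y,y')\ne(\mathrm{id},\mathrm{id})$, the linear map
\begin{equation}\label{eq:keys}
\zeta\mapsto\sum_{z,k}\zeta_{z,k}\big[(e_{y(z)}-e_z)\alpha_0^k-(e_{y'(z)}-e_z)\alpha_1^k\big]
\end{equation}
is not zero. Indeed, if $h,h'\in\mathbb R_0^q$ satisfy $h\alpha_0^k=h'\alpha_1^k$ for all $k$, then \eqref{eq:crt} gives $h=h'=0$. Fix a positive rational probability vector $\zeta$ outside the kernels of these finitely many maps.

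For a small rational $\lambda>0$, define
\[
B_i(x,y)=(1-\lambda-\lambda^2)\sum_pw_p\,e_{x(p)}\beta_i+\lambda\sum_{z,k}\zeta_{z,k}\,e_{y(z)}\alpha_i^k+\lambda^2\eta_i\alpha_i^3 .
\]
Here $w_{(z,z')}=w^0_zw^1_{z'}$, where the vectors $w^0,w^1$ have sum one and are determined by
\[
B_0(x^0,\mathrm{id})=B_1(x^1,\mathrm{id})=\nu .
\]
The $i$th equation involves only $w^i\beta_i$. It has a rational solution, which tends to $\nu\beta_i^{-1}$ as $\lambda\to0$. So for small $\lambda$ the weights $w_p$ are positive and close to $w_p(\nu)$.

We claim that there is $c_1>0$ such that, for all small $\lambda$,
\begin{equation}\label{eq:separate}
\|B_0(x,y)-B_1(x',y')\|\ge c_1\lambda\qquad\text{unless }(x,y,x',y')=(x^0,\mathrm{id},x^1,\mathrm{id}).
\end{equation}
If $(x,x')\ne(x^0,x^1)$, the difference tends to the nonzero vector in \eqref{eq:rigid}. Otherwise it equals $\lambda$ times the vector in \eqref{eq:keys}. This proves the claim. Fix such a $\lambda$ with $\lambda<c_1/16$. It depends on neither $\epsilon$ nor the samplers.

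\subsubsection{The observed edges}

Let $t_0$ be a large integer depending only on $\epsilon$ and the model. Let $1/\tau$ be a sufficiently large integer multiple of $|\calV|+J+m$, the multiple being chosen after $t_0$. Take the weights $\mu_l$ of Lemma~\ref{lem:mask} with parameters $t_0$ and $r=\tau^2$, and let $W$ be their sum. Add users $f_l$ whose only followee is the source, and put
\[
\s M=\sum_l\mu_l\,(e_{\s X_{f_l}}-\eta_i)\alpha_i^3 .
\]
Under $\calH_i$ the vectors $(e_{\s X_{f_l}}-\eta_i)\alpha_i^3$ are i.i.d.\ and centered. Their covariance $\Sigma_i$ is nonsingular on $\mathbb R_0^q$, and $\|\s M\|\le2W$. Define
\[
\s B=B_i(x,y)+\frac{\lambda^2}W\,\s M .
\]
This is $B_i(x,y)$ with $\eta_i$ replaced by $\sum_l(\mu_l/W)e_{\s X_{f_l}}$. It is therefore a mixture of vectors of the form $e_{\s X_u}$ times a power of $\alpha_i$, with weights that do not depend on $i$. The same is true of
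\begin{equation}\label{eq:pools}
\s Y_j=(1-\vartheta)\,\s B+\tau\sum_{v\in\calV,\,k}\big(\Gamma+\Delta_j(v,k)\big)e_{\s X_v}\alpha_i^k,\qquad j=0,\dots,J,
\end{equation}
where $\vartheta=(2q-2)\Gamma|\calV|\tau$.

In the third round we attach, for each $j$, a pool of $\tau^{-3}$ \emph{readers}. Each reader gets one new follower, and the edge to this follower is observed. A term of \eqref{eq:pools} with power $k\ge3$ is wired into the reader by paths with $k-1$ edges, as in \eqref{eq:attach}. The remaining terms have power two and come from the anchors. Anchor $p$ has the same weight $\theta_p=(1-\vartheta)(1-\lambda-\lambda^2)w_p$ in every pool. We make it a followee of every reader, and join $s$ to it by $Q\theta_p$ new paths with two edges, where $Q$ is the common path count of the readers.

This completes the instance. The anchors and keys have independent types, so $\P_i(E_i)\ge a^{q^2+q}$. The anchors are independent of the machines, and the users $f_l$ are independent of the anchors, keys and machines. Given all these users, the observations are independent, and those in pool $j$ have law $\s Y_j$. By \eqref{eq:switch},
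\begin{equation}\label{eq:difference}
\s Y_j=\s Y_0+\tau\,\s S^{(i)}_j\qquad\text{under }\calH_i .
\end{equation}

\subsubsection{Decoding and simulation}

Let $\hat{\s Y}_j$ be the empirical law of pool $j$. Conditionally on the anchors, keys, machines and users $f_l$, all coordinates of all the $\hat{\s Y}_j-\s Y_j$ are at most $\tau/5$ in absolute value, except with probability
\[
2q(J+1)e^{-2/(25\tau)}\le2^{-m-1}.
\]
In that case $\|\hat{\s Y}_0-B_i(x,y)\|\le2\lambda^2+2\vartheta+q\tau<c_1\lambda/3$.

If $\|\hat{\s Y}_0-\nu\|\le c_1\lambda/2$, the map $\Dec$ rounds $(\hat{\s Y}_j-\hat{\s Y}_0)/\tau$ to integer vectors and applies $\Dec'$. Otherwise it outputs the hypothesis $\calH_{i'}$ for which the finite range of $B_{i'}$ is nearest to $\hat{\s Y}_0$. On $E_i$ the first case occurs, and by \eqref{eq:difference} the rounding gives $\s S^{(i)}$. Off $E_i$, \eqref{eq:separate} places $B_i(x,y)$ at distance at least $c_1\lambda$ from the range of $B_{1-i}$, which contains $\nu$. So the second case occurs and the answer is $\calH_i$. With Proposition~\ref{prop:machine}(a), this proves (i).

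For (ii), condition on $E_i$ and on the types in $\calV$. Then \eqref{eq:pools} becomes
\begin{equation}\label{eq:masked}
\s Y_j=\nu+\frac{\lambda^2}W\big((1-\vartheta)\s M+h\big)+\tau\,\s S_j^{(i)},\qquad\|h\|\le\frac{4t_0^5\,\vartheta}{\lambda^2},
\end{equation}
where $h$ is fixed by the conditioning and does not depend on $j$. By Lemma~\ref{lem:mask}, we can couple $(1-\vartheta)\s M+h$ to within $\tau^2$ of $\s G_i\sim\calN(0,\Sigma_i)$. By the choice of $t_0$ and then $\tau$, the coupling fails with probability at most $\epsilon/4$. Every $\s Y_j$ has entries at least $a$. So by \eqref{eq:product}, changing each $\s Y_j$ by at most $\tau^2$ changes the law of the observations by $O(\sqrt{J\tau})\le\epsilon/4$.

The law of $\s G_i$ does not depend on the types in $\calV$. Together with Proposition~\ref{prop:machine}(b), this shows that the law of $\s Z$ given $E_i$ is within $\epsilon$ of the output of the following experiment. Draw $\s S=\Sim'(F_i(\s U))$ and an independent $\s G_i$, and sample pool $j$ from
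\[
\nu+\frac{\lambda^2}W\,\s G_i+\tau\,\s S_j\qquad(\s S_0=0).
\]
If this is not a probability vector, use $\nu$ instead.

Apart from $F_i$, the hypothesis now enters only through $\Sigma_i$. Choose a rational $\sigma>0$ below all eigenvalues of $\Sigma_0$ and $\Sigma_1$ on $\mathbb R_0^q$. Then both Gaussian densities are at least $\omega'$ times the density of $\calN(0,\sigma\,\mathrm{Id})$, where $\omega'=\min_i(\sigma^{q-1}/\det\Sigma_i)^{1/2}$. Let $\Sim$ be the experiment above with this common Gaussian. Then (ii) holds with $\omega=a^{q^2+q}\omega'$, which does not depend on $\epsilon$. The map $\Sim$ draws polynomially many Gaussian and finite-valued variables with explicit parameters, so polynomial precision gives the stated running time.

For the lower bound in \eqref{eq:sandwich}, apply (ii) to a test under $\calH_0$ and to its complement under $\calH_1$. For the upper bound, run $\Dec$, and apply the optimal test for $(F_0,F_1)$ when it returns a string.

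\subsection{Proof of Theorem~\ref{thm:near}}

We modify the preceding construction so that it needs neither keys nor anchors, and take $E_i$ to be the sure event.

The vectors $\eta\alpha,\dots,\eta\alpha^q$ are the vertices of a full-dimensional simplex. In a small enough neighborhood, the simplices with vertices $\eta_i\alpha_i,\dots,\eta_i\alpha_i^q$, for $i=0,1$, therefore have intersecting interiors. Choose a rational $\nu$ in both interiors, with distinct coordinates and with $(\nu\beta_i)_z\ne\beta_i(z',z)$ for all $i,z,z'$. By \eqref{eq:attach}, paths from the source with $2,\dots,q+1$ edges supply exactly these vertices. They can replace the keys in the definitions of the first two rounds. Proposition~\ref{prop:machine} then holds without conditioning, and \eqref{eq:switch} is unchanged.

In \eqref{eq:pools}, use
\[
\s B=\sum_l\frac{\mu_l}W\,e_{\s X_{f_l}}\alpha_i^3=\eta_i\alpha_i^3+\frac{\s M}W .
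\]
Identity \eqref{eq:difference} still holds, so rounding and applying $\Dec'$ gives (i). In place of \eqref{eq:masked} we have
\[
\s Y_j=\eta_0\alpha_0^3+\frac1W\big((1-\vartheta)\s M+h\big)+\tau\,\s S_j^{(i)},\qquad
\|h\|\le2t_0^5\big(\|\eta_1\alpha_1^3-\eta_0\alpha_0^3\|+2\vartheta\big).
\]
The constant $C$ of Lemma~\ref{lem:mask} is uniform on a neighborhood of $(\alpha,\eta)$. First choose $t_0$ with $C/t_0\le\epsilon/8$. Then shrink the neighborhood until
\[
2Ct_0^5\,\|\eta_1\alpha_1^3-\eta_0\alpha_0^3\|\le\epsilon/8,\qquad
\TV\big(\calN(0,\Sigma_0),\calN(0,\Sigma_1)\big)\le\epsilon/8 .
\]
For each generic pair in this neighborhood, choose $\tau$ so that the remaining errors, which are $O(t_0^5\vartheta+\sqrt{J\tau})$, total at most $\epsilon/8$. Let $\Sim$ draw $\s S$ by $\Sim'$ and $\s G\sim\calN(0,\Sigma_0)$, and sample pool $j$ from $\eta_0\alpha_0^3+\s G/W+\tau\s S_j$, with the same convention as before. Adding the error $\epsilon/2$ of Proposition~\ref{prop:machine}(b), we find that under $\calH_i$ the law of $\s Z$ is within $\epsilon$ of that of $\Sim(F_i(\s U))$. This is (ii) with $\omega=1$.

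\subsection{Proof of Theorem~\ref{thm:hard}}

We use two known transformations.

\emph{Polarization} \cite{SV}. Fix constants $d_0,d_1\in(0,1)$ with $d_0<d_1^2$. Given two samplers and an integer $k$ in unary, one can construct two new samplers in polynomial time. Their distance is at most $2^{-k}$ if the original distance is at most $d_0$, and at least $1-2^{-k}$ if it is at least $d_1$. The construction concatenates independent copies and selects between samplers according to parities of random bits. It therefore preserves computation by branching programs.

\emph{Randomized encoding} \cite{IK,AIK}. Given a map $F$ whose output bits are computed by branching programs, one can construct in polynomial time a map $\hat F(x,r)$, each of whose output bits depends on at most four input bits. For uniform $r$, the law of $\hat F(x,r)$ depends only on $F(x)$, and different values of $F(x)$ give laws with disjoint supports.

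Apply the encoding to the single map $(i,x)\mapsto F_i(x)$, then fix $i$ and pad the inputs and outputs. This turns two branching-program samplers into two local samplers at exactly the same distance.

\paragraph{Part (a).}
Take an input of $\SD$ of size $k$, which we may assume large. Polarize it, encode it by local samplers with $m\ge k$, and apply Theorem~\ref{thm:univ} with $\epsilon=\omega/8$. By \eqref{eq:sandwich}, far samplers give $\err(\calI)\le3\cdot2^{-k}\le\omega/8$. Close samplers give $\err(\calI)\ge\omega(1-2^{-k})-\omega/4\ge\omega/2$.

Conversely, take an instance $\calI$. Give each user $v\ne s$ a block of $O(\log|\calI|)$ random bits. The block selects the followee from which $v$ receives the story. Independently, it selects a random map $\Psi_v:[q]\cup\{\star\}\to[q]$, where $\Psi_v(z)$ has law $e_z\alpha_i$ and $\Psi_v(\star)$ has law $\eta_i$. The probabilities can be computed in polynomial time, and rounded so that the total variation error over the whole graph is at most $\omega/100$.

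The type $\s X_v$ is the composition of the maps along the route to $v$, evaluated at $\star$. A branching program computes it by walking back to the source. It stores only the current user, the block being read and the composition so far, so it has polynomial size. The two resulting samplers are at distance at least $1-0.145\,\omega$ in one case and at most $1-0.48\,\omega$ in the other. Since $(1-0.145\,\omega)^2>1-0.48\,\omega$, polarization completes the reduction.

\paragraph{Part (b).}
Use the first reduction above, with $c=2^{-k}$. For far samplers, reading all the observations gives $\s R^\star=O(n2^{-k})$. Since $k\le|\calI|\le k^{O(1)}$, this is at most $2^{-|\calI|^{\gamma_0}}$ for a suitable $\gamma_0>0$ and all large $k$. For close samplers, every rule has
\[
c_{\s I}\P_0(\delta=1)+c_{\s{II}}\P_1(\delta=0)\ge2\epsilon_0,\qquad\epsilon_0\triangleq\min\{c_{\s I},c_{\s{II}}\}\,\omega/4 .
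\]
Suppose that an efficient auditor has risk below $\epsilon_0$ whenever $|\calI|$ is large and $\s R^\star\le2^{-|\calI|^{\gamma_0}}$. Cascades can be sampled efficiently under either hypothesis. We can thus estimate the left-hand side for this auditor to within $\epsilon_0/3$, which decides $\SD$ in randomized polynomial time.

\paragraph{Part (c).}
By \cite{AIK}, a generator computable in logarithmic space yields a generator that stretches its seed by one bit and in which each output bit depends on at most four input bits. Let $F_1$ consist of $k$ independent copies of it at security parameter $k$, padded with unused inputs. Let $F_0$ be the identity. Then $\err(F_0,F_1)\le2^{-k}$, and the two output laws are computationally indistinguishable by a hybrid argument.

Let $\calI_k$ be the instance given by Theorem~\ref{thm:univ}, or by Theorem~\ref{thm:near}. By \eqref{eq:sandwich}, $\err(\calI_k)\le2^{2-k}$. For a polynomial-size circuit $\varphi$, property (ii) gives
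\[
\E_0\varphi(\s Z)+\E_1[1-\varphi(\s Z)]\ \ge\ \omega\Big(1+\E\varphi\big(\Sim(F_0(\s U))\big)-\E\varphi\big(\Sim(F_1(\s U))\big)\Big)-2\epsilon .
\]
Since $\Sim$ is efficient, the two expectations on the right differ by $o(1)$.

\subsection{Proof of Corollary~\ref{cor}}

Assume (1). Theorem~\ref{thm:easy} gives (2). If $\s R^\star\to0$, then $n\to\infty$, because $\err(\calI)\ge a^n$. Also $c\to0$, by \eqref{eq:lower} and the monotonicity of $\s R^\star$ in $c$. The test $\delta_\ell$ with $\ell=\min\{n,\ell_c\}$ then has risk tending to zero, which is (3).

If (1) fails, Theorem~\ref{thm:univ} with $F_0=F_1$ and $\epsilon=\omega/4$ gives instances with arbitrarily large $n$ and $\err(\calI)\ge\omega/2$. So (2) fails. By Theorem~\ref{thm:hard}(b), statement (3) also fails unless $\SZKL\subseteq\BPP$.

\section{Conclusion}

For generic kernels, one linear feasibility test determines the complexity of auditing partially observed cascades. If the two-step hulls are disjoint, counting is optimal up to a constant factor on every network with enough observations. If they intersect, auditing is as hard as any testing problem between distributions sampled in logarithmic space. In that case an efficient procedure with guarantees must restrict the network or the missing data, unless $\SZKL\subseteq\BPP$.

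Our hard instances have bounded depth, but they use large degrees and a designed observation pattern. The results therefore do not settle the case of bounded degrees, or of edges that go missing independently at random. It also remains to classify the nongeneric pairs and to find the best value of $\omega$ for a given pair.

\end{document}
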